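# Grid Fineness and Error Tails in Least Squares Model Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how fine the grid of weights in the Mallows model average estimator can be for a given error distribution. The optimality theorem of Hansen (2007) takes the weights to be multiples of $1/N$, with $N$ fixed, and requires $4(N+1)$ moments. For iid errors with known finite variance, we show that optimality holds uniformly over nested designs with oracle risk at least $\xi\to\infty$ if and only if $\Psi(N\xi)=o(\xi)$, where $\Psi$ is an explicit transform of the error tail. All fixed grids need the same tail condition, which is implied by $Ee^2\log^+|e|<\infty$ but not by finite variance. The grid $N=\lceil\xi^\beta\rceil$, $\beta>0$, needs exactly $P(|e|>x)=o(x^{-p})$ with $p=(2+4\beta)/(1+\beta)$. All grids with $\log N=o(\xi)$ are allowed exactly when the fourth moment is finite, and no distribution allows finer ones. We also show that the grid raises the oracle risk by at most the sharp factor $2N/(2N-1)$.

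## 1 Introduction

This paper determines the trade-off between the number of moments of a regression error and the precision with which model weights can safely be chosen. Hansen (2007) averages nested least squares fits, with weights that minimize a Mallows criterion over the multiples of $1/N$. He proves that the resulting squared error is asymptotically the smallest on this grid, provided that $N$ is fixed, the oracle risk $\xi$ diverges, and the errors have $4(N+1)$ moments. Weights with one decimal place thus call for 44 moments. We ask whether a finer grid really needs thinner tails, and if so, how much thinner.

The case $N=1$ is model selection by Mallows' $C_p$. Its optimality was established by Shibata (1981) for Gaussian errors, by Li (1987) for nested models under eight moments, and by Polyak and Tsybakov (1990) for orthogonal series under four. Kneip (1994) gave finite sample bounds for ordered smoothers with light-tailed errors.

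Later work on averaging has mostly sought to remove the grid. Wan, Zhang and Zou (2010) and Zhang (2021) allow continuous weights but restrict the set of models. Peng, Li and Yang (2025) treat large nested sets, with sub-Gaussian errors and an oracle risk that dominates at least the squared logarithm of the number of models. Peng (2025) gives oracle inequalities under four moments, and Peng (2026) obtains minimax aggregation rates under sub-Gaussian errors. All of these results assume at least four moments. We know of no earlier necessary and sufficient condition on the error distribution, even for $N=1$.

The cost of the grid has also been studied. Xu and Zhang (2022) and Peng, Li and Yang (2025) show that a fixed grid can raise the oracle risk by a nonvanishing fraction. For $N=1$ this is the gain of averaging over selection found by Peng and Yang (2022), for which Cui and Yang (2026) give the sharp factor of two.

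Our main contribution is a necessary and sufficient condition, $\Psi(N\xi)=o(\xi)$, that covers every error distribution with finite variance and every rate of growth of $N$. It shows that the trade-off is real and that all of it takes place between two and four moments. Three moments permit $N$ of the order of $\xi$, four permit $N=e^{o(\xi)}$, and further moments add nothing. Finite variance alone does not suffice even for $C_p$ selection. Slightly more than finite variance lets a slowly refined grid attain, in probability, the oracle risk of the whole simplex, with no restriction on the number of models.

The results have two main limitations. First, they concern the realized squared error, in probability, for nested models with independent homoskedastic errors. Second, necessity refers to the worst case over designs of all sample sizes. The unfavorable designs are regressions on group dummies, and a particular design may tolerate a finer grid.

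Section 2 describes the estimator. Section 3 computes the cost of the grid. Section 4 contains the main results, and Section 5 gives examples. The Appendix contains the proofs.

## 2 Discrete Model Averages

We condition on the regressors and write $Y=\mu+e\in\mathbb R^n$. The errors $e_i$ are independent with mean zero and common variance $\sigma^2$. We choose units so that $\sigma^2=1$, and treat this value as known until Theorem 3.

Model $m=1,\dots,M$ uses the first $k_m$ regressors, where $0\le k_1<\dots<k_M\le n$, and has projection matrix $P_m$ of rank $k_m$. Its residual vector is $\hat e_m=(I-P_m)Y$. Put $b_m=(I-P_m)\mu$ and $a_m=\|b_m\|^2$, so that the risk of model $m$ is $\rho_m=a_m+k_m$.

Let $\mathcal H(\infty)$ be the unit simplex in $\mathbb R^M$, and let $\mathcal H(N)$ consist of its elements whose coordinates are multiples of $1/N$. For $W=(w_1,\dots,w_M)'$ set $P(W)=\sum_m w_mP_m$ and $k(W)=\sum_m w_mk_m$. The squared error, the risk and the Mallows criterion are
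$$L_n(W)=\|P(W)Y-\mu\|^2,\qquad R_n(W)=EL_n(W),\qquad C_n(W)=\|Y-P(W)Y\|^2+2k(W).$$
Let $\hat W_N$ minimize $C_n$ over $\mathcal H(N)$, with ties broken in any way. The optimality property in question is
$$\frac{L_n(\hat W_N)}{\inf_{W\in\mathcal H(N)}L_n(W)}\to_p1.\tag{1}$$

It helps to describe $W$ by its quantile function
$$m(u)=\max\{m:w_m+\dots+w_M>u\},\qquad 0<u<1.$$
This function is nonincreasing. For finite $N$, $W$ lies in $\mathcal H(N)$ exactly when $m(u)$ is constant on each interval $((j-1)/N,j/N)$. Write $u_j=(2j-1)/(2N)$ for the midpoints of these intervals, and define the noise terms
$$S_m=e'P_me-k_m,\qquad T_m=e'b_m.$$

**Lemma 1** *With $m=m(u)$ inside the integrals,*

1. $R_n(W)=2\int_0^1\{uk_m+(1-u)a_m\}\,du$.
2. $L_n(W)=R_n(W)+2\int_0^1\{uS_m+(1-2u)T_m\}\,du$.
3. $C_n(W)=e'e+R_n(W)+2\int_0^1(1-u)(2T_m-S_m)\,du$.
4. *For finite $N$, a vector $W\in\mathcal H(N)$ minimizes $C_n$ over $\mathcal H(N)$ if and only if, for every $j$, $m(u_j)$ minimizes $\|\hat e_m\|^2+k_m/(1-u_j)$.*

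By part 4, the discrete estimator is the simple average of $N$ selected models, chosen with the penalties $2N,\,2N/3,\dots,2N/(2N-1)$ per parameter. This is a grid counterpart of the link between averaging and penalized selection that Chen, Klusowski and Tan (2023) obtain from isotonic regression. The smallest penalty exceeds the error variance by only $1/(2N-1)$, which is why a fine grid is sensitive to the error tail.

## 3 Squared Error on the Grid

Let $\xi_n(N)=\inf_{W\in\mathcal H(N)}R_n(W)$. The oracle risk is $\xi_n=\xi_n(\infty)$.

**Lemma 2** *For every finite $N$,*
$$\xi_n\le\xi_n(N)\le\frac{2N}{2N-1}\,\xi_n.$$
*The upper bound is attained when $M=2$, $k_1=a_2=0$ and $a_1=k_2/(2N-1)$.*

Thus weights with one decimal place cost at most 5.3 percent in risk. To remove the cost for all designs, $N$ must diverge.

## 4 Mallows' Criterion and the Error Tail

Define
$$\tau(y)=\sup_{z\ge y}\,zP(e^2>z),\qquad V(x)=\int_0^\infty\min\Big(1,\frac xy\Big)\tau(y)\,dy,\qquad \Psi(x)=\int_0^x\frac{V(z)}z\,dz.\tag{2}$$
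Here $e$ denotes a generic error. If the errors are not identically distributed, the supremum is also taken over all of their conditional distributions. The function $V$ acts as a truncated fourth moment. Both $V$ and $\Psi$ are finite if
$$\int_1^\infty\frac{\tau(y)}y\,dy<\infty,\tag{3}$$
and otherwise both are infinite at every $x>0$. Under (3) they are concave, nondecreasing and $o(x)$.

The basic tool is a maximal inequality. Here and below, $C$ is a universal constant whose value may change from line to line.

**Lemma 3** *Let $D(\eta)=\max_m(|S_m|+|T_m|-\eta\rho_m)_+$. For $0<\eta\le1$ and $x\ge1/\eta$,*
$$E\min\{x,D(\eta)\}\le CV(x)/\eta.$$

Lemma 3 has the form of Kingman's (1962) bound for a random walk with negative drift. Cao and Golubev (2006) use bounds of this form for Gaussian ordered processes. The present version holds for arbitrary nested projections, and $S_m$ need not have a variance.

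**Theorem 1** *Let $1\le N\le\infty$, $\xi_n\ge1$, $0<\varepsilon\le1$, and $\bar N=\min\{N,(\max_m\rho_m/\xi_n)^{1/2}\}$. With probability at least*
$$1-\frac{C\,\Psi(\bar N\xi_n)}{\varepsilon^2\xi_n},$$
*we have both*
$$L_n(\hat W_N)\le(1+\varepsilon)\inf_{W\in\mathcal H(N)}L_n(W)\qquad\text{and}\qquad\left|\frac{L_n(\hat W_N)}{\xi_n(N)}-1\right|\le\varepsilon.$$

In particular, (1) holds whenever $\Psi(N\xi_n)=o(\xi_n)$. With random regressors it is enough that this condition hold almost surely, so Theorem 1 contains Hansen's theorem.

If in addition $N\to\infty$, Lemma 2 gives $L_n(\hat W_N)/\xi_n\to_p1$. Such grids exist whenever (3) holds and $\xi_n\to\infty$, because $\Psi(N\xi_n)\le N\Psi(\xi_n)$. The benchmark in this last statement is the smallest risk on the simplex. It need not be equivalent to the smallest realized loss on the simplex; see Xu and Zhang (2024) for this distinction.

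We next show that the condition cannot be improved for any error distribution. Fix a distribution for iid errors. For finite $N$ let
$$\pi(N,\xi,\varepsilon)=\sup P\Big(L_n(\hat W_N)>(1+\varepsilon)\inf_{W\in\mathcal H(N)}L_n(W)\Big),$$
where the supremum is over all sample sizes, nested designs and mean vectors with $\xi_n\ge\xi$. Call a sequence of pairs $(N,\xi)$ with $\xi\to\infty$ *safe* if $\pi(N,\xi,\varepsilon)\to0$ for every $\varepsilon>0$. A rule $N=N(\xi)$ is safe if this holds as $\xi\to\infty$.

**Theorem 2** *Let the errors be iid with mean zero and unit variance. A sequence $(N,\xi)$ with $\xi\to\infty$ is safe if and only if*
$$\Psi(N\xi)/\xi\to0.\tag{4}$$
*If (3) fails, then $\pi(N,\xi,\varepsilon)=1$ for all finite $N$ and all $\xi,\varepsilon>0$.*

To see why $N\xi$ appears, consider a useless model of size $k$. Giving it weight $1/N$ costs about $k/N^2$, which matters once $k$ is of order $N^2\xi$. The criterion gives it this weight when its noise term $S_m$ is of order $k/N=N\xi$. The integral defining $\Psi$ adds up the damage from weights of all larger sizes. The supremum in $\tau$ appears because a design can dilute a large outlier to any smaller size by lowering its leverage.

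**Corollary 1** *Under the assumptions of Theorem 2:*

1. *A fixed $N$ is safe if and only if (3) holds.*
2. *For $\beta>0$, the rule $N=\lceil\xi^\beta\rceil$ is safe if and only if $P(|e|>x)=o(x^{-p})$, where $p=(2+4\beta)/(1+\beta)$.*
3. *All sequences with $\log N=o(\xi)$ are safe if and only if $Ee^4<\infty$.*
4. *Every safe sequence has $\log N=o(\xi)$.*

Finally, estimating the variance requires no further moments. Let $\hat\sigma^2=\|(I-P)Y\|^2/(n-r)$, where $P$ projects on the first $r\le n/2$ regressors. The errors need not be identically distributed.

**Theorem 3** *Replace the penalty $2k(W)$ by $2\hat\sigma^2k(W)$. Suppose that $\Psi(\bar N\xi_n)=o(\xi_n)$, $\|\mu\|^2=O(n)$ and $\bar N\|(I-P)\mu\|^2=o(n)$. Then (1) holds and $L_n(\hat W_N)/\xi_n(N)\to_p1$.*

## 5 Examples

The table lists the safe grids for several distributions, each scaled to unit variance. The entries follow by integrating (2), and each condition is necessary and sufficient.

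| Error distribution | Order of $\Psi(x)$ | Safe grids |
|---|---|---|
| $P(\lvert e\rvert>x)\asymp x^{-2}(\log x)^{-1-\gamma}$, $\gamma>0$ | $x(\log x)^{-\gamma}$ | $N=o((\log\xi)^\gamma)$ |
| Student $t_\nu$, $2<\nu<4$ | $x^{2-\nu/2}$ | $N=o(\xi^{(\nu-2)/(4-\nu)})$ |
| Student $t_4$ | $(\log x)^2$ | $\log N=o(\sqrt\xi)$ |
| Student $t_\nu$ with $\nu>4$, normal, or bounded | $\log x$ | $\log N=o(\xi)$ |

By comparison, the requirement of $4(N+1)$ moments covers no grid at all for $t_\nu$ errors with $\nu\le8$.

Condition (3) follows from finite variance when $zP(e^2>z)$ is eventually nonincreasing. It also follows from $Ee^2\log^+|e|<\infty$, since $\tau(y)\le E(e^2;e^2>y)$. It does not follow from finite variance in general. Before scaling, let $e$ be symmetric, with $e^2=\exp(l^2)$ with probability $l^{-2}\exp(-l^2)$ for $l\ge1$, and $e=0$ otherwise. The variance is $\sum l^{-2}$. But $\tau(y)\ge l^{-2}$ for $y<\exp(l^2)$, so the integral in (3) is at least $\sum(2l-1)/l^2=\infty$. For these errors, $C_p$ selection among nested models can lose an arbitrarily large factor with probability arbitrarily close to one. A similar gap between a finite mean and an $L\log L$ condition arises in the strong law for weighted averages (Jamison, Orey and Pruitt (1965)).

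Theorem 1 also applies to continuous weights. If $N=\infty$ and $\|\mu\|^2=O(n)$, then (1) holds whenever $\Psi(\sqrt{n\xi_n})=o(\xi_n)$. For iid errors it suffices that $\log n=o(\xi_n)$ under four moments, or that $n^{4/p-1}=o(\xi_n)$ under $p\in(2,4)$ moments.

## 6 Appendix

**Proof of Lemma 1.** If $u$ is uniform on $(0,1)$, then $m(u)$ has distribution $W$. Considering the larger and the smaller of two independent uniforms gives, for any $f$,
$$\sum_{l,m}w_lw_mf_{\min(l,m)}=\int_0^12uf_{m(u)}\,du,\qquad\sum_{l,m}w_lw_mf_{\max(l,m)}=\int_0^12(1-u)f_{m(u)}\,du.$$
For $l\le m$ we have $P_lb_m=0$ and $P_mb_l=b_l-b_m$. Hence
$$(P_le-b_l)'(P_me-b_m)=(k_l+S_l-T_l)+(a_m+T_m),$$
which gives parts 1 and 2. Since $\hat e_l'\hat e_m=\|\hat e_m\|^2$ for $l\le m$,
$$C_n(W)=2\int_0^1\{(1-u)\|\hat e_{m(u)}\|^2+k_{m(u)}\}\,du.$$
Part 3 follows from $\|\hat e_m\|^2=a_m+2T_m+e'e-k_m-S_m$.

On $\mathcal H(N)$ the last integral is the average of its integrand over the midpoints $u_j$. These $N$ terms can be minimized separately, because a strictly larger penalty cannot select a larger model, so the minimizers are automatically ordered. This proves part 4.

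**Proof of Lemma 2.** The function $\varphi(u)=\min_m\{uk_m+(1-u)a_m\}$ is concave and nonnegative. Its minimizers are again ordered in $u$, so
$$\xi_n=2\int_0^1\varphi(u)\,du,\qquad\xi_n(N)=\frac2N\sum_{j=1}^N\varphi(u_j).$$
The graph of $\varphi$ lies above the polygon through $(0,0)$, the points $(u_j,\varphi(u_j))$, and $(1,0)$. Therefore
$$\xi_n\ge\xi_n(N)-\frac{\varphi(u_1)+\varphi(u_N)}{2N}.$$
Concavity gives $\varphi(u_1)+\varphi(u_N)\le\varphi(u_j)+\varphi(u_{N+1-j})$, and averaging over $j$ bounds the left side by $\xi_n(N)$. This proves the upper bound, and the lower bound is immediate. In the stated example $\varphi$ is a tent with its peak at $u_1$, and each step is an equality.

**Preliminaries.** Assume (3). Write $Z_i=e_i^2$, and let $Z$ denote any one of these variables. Define the nonincreasing functions
$$v(x)=\int_x^\infty\frac{\tau(y)}y\,dy,\qquad\bar\tau(x)=\frac1x\int_0^x\tau(y)\,dy\ge\tau(x).$$
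By (2) and Fubini's theorem,
$$V(x)=x\bar\tau(x)+xv(x)=\int_0^xv(y)\,dy=x\int_x^\infty\frac{\bar\tau(y)}y\,dy.\tag{5}$$
Since $P(Z>y)\le\tau(y)/y$, we have $V(x)\ge E\int_0^Z\min(y,x)\,dy$. This and Jensen's inequality give
$$E\{Z\min(Z,x)\}\le2V(x),\qquad V(1)\ge1/2.\tag{6}$$
Since $V(x)/x$ is nonincreasing,
$$V(x)\le\Psi(x),\qquad\sum_{j\ge0}V(2^{-j}x)\le2\Psi(x).\tag{7}$$

We use two maximal inequalities from Móricz (1976), the second being the Rademacher–Menshov inequality. Let $X_0=0,X_1,\dots,X_J$ be random variables and $0=g_0\le g_1\le\dots\le g_J$.

- (M4) If $E(X_m-X_l)^4\le(g_m-g_l)^2$ for all $l<m$, then $E\max_mX_m^4\le Cg_J^2$.
- (M2) If $E(X_m-X_l)^2\le g_m-g_l$ for all $l<m$, then $E\max_mX_m^2\le Cg_J\log^2(2J)$.

For independent centered $f_i$ with $Ef_i^4\le\kappa$, we also use
$$E\Big(\sum_ic_if_i\Big)^4\le3\kappa\Big(\sum_ic_i^2\Big)^2,\qquad E\Big(\sum_{i\ne j}c_{ij}f_if_j\Big)^4\le C\kappa^2\Big(\sum_{i,j}c_{ij}^2\Big)^2.\tag{8}$$
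The second bound follows by applying twice the inequality $\|\sum d_i\|_4^2\le C\sum\|d_i\|_4^2$ for martingale differences (Burkholder (1973)).

**Proof of Lemma 3.** Write $V=V(x)\ge1/2$. We may assume $V\le\eta x/16$, since otherwise the claim is trivial. Split $S_m=\Delta_m+U_m(e)$, where
$$\Delta_m=\sum_iP_{m,ii}(Z_i-1),\qquad U_m(e)=\sum_{i\ne j}P_{m,ij}e_ie_j.$$
Let $f_i$ be $e_i1(Z_i\le x)$ minus its mean. By (6),
$$Ef_i^2\le1,\qquad Ef_i^4\le32V,\qquad E(e_i-f_i)^2\le2V/x.$$

For $K=1,2,4,\dots$ let $\mathcal M_K=\{m:k_m\le K,\ a_m\le K\}$, which has at most $K+1$ elements. Taking maxima over $\mathcal M_K$, with an empty maximum equal to zero, define
$$\Delta_K^*=\max|\Delta_m|,\qquad A_K=\max\{|U_m(f)|+|f'b_m|\},$$
$$B_K=\max\{|U_m(e)-U_m(f)|+|(e-f)'b_m|\}.$$
Every $m$ belongs to some $\mathcal M_K$ with $K\le2\rho_m+1$. Hence, with $y=y_K=\eta K/8$,
$$D(\eta)\le1+\sum_K\{(A_K-y)_++(B_K-y)_++(\Delta_K^*-2y)_+\}.\tag{9}$$
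It suffices to truncate each term at $x$ and to show that the expectations sum to at most $CV/\eta$.

*The terms $A_K$.* For $l<m$, the squared entries of $P_m-P_l$ sum to $k_m-k_l$, and $\|b_l-b_m\|^2=a_l-a_m$. Apply (8) and (M4), running the index backwards for $f'b_m$. This gives $EA_K^4\le C(VK)^2$, and so
$$E(A_K-y)_+\le\min\{EA_K,\ EA_K^4/y^3\}\le C\min\Big\{\sqrt{VK},\ \frac{V^2}{\eta^3K}\Big\}.\tag{10}$$
The right side decays geometrically on both sides of $K=V/\eta^2$, so it sums to at most $CV/\eta$.

*The terms $B_K$.* The variables $e_ie_j-f_if_j$, $i<j$, are centered and uncorrelated, with variances at most $8V/x$. Thus (M2) gives $EB_K^2\le C(V/x)K\log^2(2K)$. Also
$$\min\{x,(B_K-y)_+\}\le(B_K^2/y)\min(1,x/y).$$
The total contribution is therefore at most
$$\frac{CV}{\eta x}\sum_K\log^2(2K)\min\Big(1,\frac{8x}{\eta K}\Big)\le\frac{CV}\eta\cdot\frac{\log^3(2x/\eta)}x\le\frac{CV}\eta,$$
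where the last step uses $1/\eta\le x$.

*The terms $\Delta_K^*$.* Each $P_{m,ii}$ is nondecreasing in $m$. Let $h_i\le1$ be its largest value on $\mathcal M_K$, so that $\sum h_i\le K$. Observations with $h_i=0$ may be dropped. For independent bounded $\tilde Z_i$, put $\tilde\Delta=\max_{\mathcal M_K}|\sum_iP_{m,ii}(\tilde Z_i-E\tilde Z_i)|$. Then
$$E\tilde\Delta^q\le CE\Big(\sum_ih_i^2\tilde Z_i^2\Big)^{q/2},\qquad q=2,4.\tag{11}$$
To see this, symmetrize with independent random signs and condition on the $\tilde Z_i$. With $g_m=\sum_iP_{m,ii}^2\tilde Z_i^2$, monotonicity gives $\sum_i(P_{m,ii}-P_{l,ii})^2\tilde Z_i^2\le g_m-g_l$. Now apply (8) and (M4) conditionally, followed by Jensen's inequality when $q=2$.

Suppose first that $y\le x$, and take $\tilde Z_i=Z_i1(Z_i\le y)$. Then
$$E\tilde Z_i^2\le2V,\qquad E\tilde Z_i^4\le4\int_0^ys^2\tau(s)\,ds,\qquad E(Z_i-\tilde Z_i)\le\tau(y)+v(y).$$
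Treat $\tilde\Delta$ as in (10), using (11), and bound the remainder in mean. Since $K=8y/\eta$,
$$E(\Delta_K^*-2y)_+\le C\min\Big\{\sqrt{VK},\frac{V^2}{\eta^3K}\Big\}+\frac C\eta\Big\{y^{-2}\int_0^ys^2\tau(s)\,ds+y\tau(y)+yv(y)\Big\}.$$
Summed over the doubling sequence $y\le x$, the last braces give at most $C\int_0^x(\tau+v)\le CV$, by (5).

Suppose next that $y>x$, and take $\tilde Z_i=\min(Z_i,y/h_i)$. The probability that some $Z_i\ne\tilde Z_i$ is at most $\sum_ih_i\tau(y)/y\le8\tau(y)/\eta$. By (6), the truncation shifts the means by at most
$$\sum_ih_iE(Z_i-\tilde Z_i)\le2KV/x\le y.$$
Moreover $E\tilde Z_i^2\le2\int_0^{y/h_i}\tau\le2(y/h_i)\bar\tau(y)$. By (11) and Chebyshev's inequality,
$$P(\Delta_K^*>2y)\le\frac{8\tau(y)}\eta+\frac{CK\bar\tau(y)}y\le\frac{C\bar\tau(y)}\eta.$$
By (5), the sum of $x\bar\tau(y)$ over the doubling sequence $y>x$ is at most $CV$. All terms in (9) are now bounded as required.

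**Proof of Theorem 1.** Write $\xi=\xi_n$ and $\delta=\varepsilon/112$. We may assume (3) and $\delta\xi\ge2$, since otherwise the probability bound is vacuous for large $C$. Note that $\bar N\ge1$. Let $\bar u=\min(u,1-u)$ and $s(u)=\max\{\bar u,1/(2\bar N)\}$. We claim that, for $W\in\mathcal H(N)$,
$$\int_0^1s(u)\rho_{m(u)}\,du\le\tfrac32R_n(W).\tag{12}$$
By Lemma 1, $\int\bar u\rho_{m(u)}\,du\le R_n(W)/2$. It remains to consider the two end intervals on which $\bar u<1/(2\bar N)$. If $\bar N=N$, then $m(u)$ is constant on each and $s(u)$ is twice the average of $\bar u$ there, so they contribute at most $R_n(W)$. Otherwise they contribute at most $\max_m\rho_m/(2\bar N^2)=\xi/2$. This proves (12).

Let $t$ range over those numbers $\bar N2^{-j}$, $j\ge0$, that are at least one. Since $D$ is nonincreasing,
$$\int_0^1D(\delta s(u))\,du\le2\Sigma,\qquad\text{where }\Sigma=\sum_t\frac1tD\Big(\frac\delta{2t}\Big).$$
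Lemma 3 with $x=t\xi$, together with (7), gives
$$P(\Sigma>\delta\xi)\le\frac1{\delta\xi}\sum_t\frac1tE\min\Big\{t\xi,D\Big(\frac\delta{2t}\Big)\Big\}\le\frac C{\delta^2\xi}\sum_tV(t\xi)\le\frac{C\Psi(\bar N\xi)}{\delta^2\xi}.$$
When $\Sigma\le\delta\xi$, the definition of $D$ and (12) show that every $W\in\mathcal H(N)$ satisfies
$$\int_0^1(|S_{m(u)}|+|T_{m(u)}|)\,du\le\tfrac32\delta R_n(W)+2\delta\xi\le\tfrac72\delta R_n(W).$$
With $\gamma=14\delta=\varepsilon/8$, Lemma 1 then yields
$$|L_n(W)-R_n(W)|\le\gamma R_n(W),\qquad|C_n(W)-e'e-R_n(W)|\le\gamma R_n(W).\tag{13}$$
Consequently
$$(1-\gamma)\xi_n(N)\le\inf_{W\in\mathcal H(N)}L_n(W)\le L_n(\hat W_N)\le\frac{(1+\gamma)^2}{1-\gamma}\xi_n(N),$$
which implies both assertions.

**Proof of Theorem 2.** Sufficiency follows from Theorem 1, since $\Psi(N\xi)/\xi$ is nonincreasing in $\xi$.

For necessity we use *cell designs*. Take $J$ disjoint cells of observations, of sizes $n_1,\dots,n_J$, and one further observation. Regressor $j$ is the indicator of cell $j$. The models use the first $k$ regressors, $k=0,\dots,J$, and we index them by $k$. The mean is $\sqrt\xi$ at the extra observation and zero elsewhere. Then $L_n(W)=\xi+\|P(W)e\|^2$, so the oracle risk and the smallest loss both equal $\xi$. Put
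$$\zeta_j=\frac1{n_j}\Big(\sum_{i\in\text{cell }j}e_i\Big)^2,\qquad Q_k=\sum_{j\le k}\zeta_j=k+S_k.$$
The $\zeta_j$ are independent. By Lemma 1 and its proof, the excess loss is
$$\mathcal E=L_n(\hat W_N)-\xi=\frac1{N^2}\sum_{j=1}^N(2j-1)Q_{\hat k_j},$$
where $\hat k_j$ maximizes $(1-u_j)Q_k-k$. This description does not involve $\xi$.

*Step 1: a lower bound on the excess loss.* For $1\le k\le J$ let $z_k=\min\{1,(S_k/k-2/N)_+\}$. We show that
$$128\,\mathcal E\ge\max\Big\{\max_kkz_k^2,\ \sum_kz_k^2\Big\}.\tag{14}$$
The function $G(u)=\max_k\{(1-u)Q_k-k\}$ is nonnegative and nonincreasing, and it vanishes for $u\ge1$. Also $G(u_j)-G(u_j+1/N)\le Q_{\hat k_j}/N$. Summing twice gives
$$\int_{1/(2N)}^\infty G(u)\,du\le\frac1N\sum_jG(u_j)\le\frac1{N^2}\sum_jjQ_{\hat k_j}\le\mathcal E.$$
For $0<s\le1$ let $k^*(s)$ be the largest $k$ with $z_k\ge s$, or zero if there is none. At $u=1/(2N)+s/8$ and $k=k^*(s)$,
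$$G(u)\ge(1-u)S_k-uk\ge\tfrac14k(s+2/N)-uk=ks/8.$$
Hence $128\,\mathcal E\ge\int_0^12sk^*(s)\,ds$. This implies (14), because $k^*(s)\ge k$ for $s\le z_k$, and $k^*(s)\ge\#\{k:z_k\ge s\}$.

*Step 2: the choice of cell size.* For every $y\ge3$, the size of a cell can be chosen so that
$$P(\zeta_j>y)\ge\frac{\tau(4y)}{32y}.\tag{15}$$
Choose $z\ge4y$ with $zP(Z>z)\ge\tau(4y)/2$, and let $n_j=\lfloor z/(4y)\rfloor\ge z/(8y)$. For $i$ in the cell, consider the event that $Z_i>z$, that $Z_l\le z$ for all other $l$ in the cell, and that these other errors have a sum of absolute value at most $\sqrt z/2$. These $n_j$ events are disjoint, and each implies $\zeta_j>y$. By Markov's inequality, each has probability at least $(1-5n_j/z)P(Z>z)\ge P(Z>z)/2$. This proves (15).

*Step 3: the case where (3) fails.* By (15), the cell sizes can be chosen so that $\sum_kP(\zeta_k>4k)=\infty$. By the Borel–Cantelli lemma, almost surely $\zeta_k>4k$ for infinitely many $k$. Any such $k\le J$ has $z_k=1$, and hence $\mathcal E\ge k/128$. Letting $J\to\infty$ gives $\pi(N,\xi,\varepsilon)=1$.

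For the remaining steps assume (3), and suppose that a safe sequence violates (4). Along a subsequence, $\Psi(N\xi)/\xi\ge\lambda$ for a constant $\lambda>0$, which we may take as small as we please. Safety implies that
$$\mathcal E/\xi\to_p0\quad\text{uniformly over cell designs}.\tag{16}$$
This remains true if the divisor $\xi$ is increased. For each $N$, the ratio $\Psi(N\xi)/\xi$ is continuous in $\xi$ and tends to zero. We may therefore assume (16) together with
$$\Psi(N\xi)=\lambda\xi.\tag{17}$$

*Step 4: single outliers.* We show that
$$V(N\xi)=o(\xi).\tag{18}$$
For $k\ge\xi$ let $y_k=\max(\sqrt{k\xi},k/N)$, and choose $n_k$ so that (15) holds at $y=10y_k$. The earlier cell sizes are arbitrary.

Apply Lemma 3 to these projections with $\mu=0$, $\eta=1/t$ and $x=t\xi$, for each $t=N2^{-j}\ge1$. By (7) and (17), with probability at least $1-C\lambda\ge1/2$ we have $|S_k|\le k/t+t\xi$ for all $k$ and all these $t$. For each $k\ge\xi$, one such $t$ lies in $[t_0,2t_0)$, where $t_0=\min(N,\sqrt{k/\xi})$. Hence each event
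$$\mathcal G_k=\{|S_{l-1}|\le3y_l\text{ for all }\xi\le l\le k\}$$
has probability at least $1/2$. Also $\mathcal G_k$ is independent of $\zeta_k$.

On $\mathcal G_k\cap\{\zeta_k>10y_k\}$ we have $S_k>6y_k\ge3y_{k+1}$, so these events are disjoint for different $k$. On each of them $z_k\ge\sqrt{\xi/k}$, and so $\mathcal E\ge\xi/128$ by (14). Thus
$$P(\mathcal E\ge\xi/128)\ge\frac1{640}\sum_{\xi\le k\le J}\frac{\tau(40y_k)}{y_k}.$$
Since $J$ is arbitrary, (16) forces the infinite sum to tend to zero. Its terms are nonincreasing, and $k=\min(y_k^2/\xi,Ny_k)$. Comparison with an integral gives
$$\sum_{k\ge\xi}\frac{\tau(40y_k)}{y_k}\ge\int_{4\xi}^\infty\frac{\tau(40y)}y\min\Big(\frac y\xi,N\Big)dy\ge\frac1{40\xi}\Big\{V(N\xi)-\int_0^{160\xi}\tau(y)\,dy\Big\}.$$
As $\tau(y)\to0$, this proves (18).

*Step 5: accumulated fluctuations.* Assume first that $Z$ is not constant. Below, $c_1,\dots,c_6$ are positive constants that depend only on the error distribution, and $\xi$ is large. Fix $0<\delta\le1/2$, and take $J=2\lceil\delta^2N^2\xi\rceil\le3\delta^2N^2\xi$ cells of size one. With $x_j=\sqrt{j\xi}$, define
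$$Z_j'=\min(Z_j,x_j)-E\min(Z,x_j),\qquad S_k'=\sum_{j\le k}Z_j',$$
$$\Omega=\sum_{k\le J}\frac{(S_k')^2}{k^2},\qquad\Omega_+=\sum_{k\le J}\frac{(S_k')_+^2}{k^2}.$$
We derive incompatible upper and lower bounds for $\Omega_+$.

For the upper bound, $E(Z-x_j)_+\le v(x_j)$ gives
$$\frac{(S_k')_+}k\le z_k+\Big(\frac{S_k}k-1\Big)_++\frac2N+\frac1k\sum_{j\le k}v(x_j).$$
The squares of the first terms sum to $o_p(\xi)$, by (14) and (16). Those of the second sum to $O_p(1)$, by the strong law of large numbers. By Hardy's inequality, (5) and (18), those of the last sum to at most
$$4\sum_{j\le J}v(x_j)^2\le\frac8\xi\int_0^{N\xi}xv(x)^2\,dx\le\frac{8V(N\xi)^2}\xi=o(\xi).$$
Therefore
$$\Omega_+\le48\delta^2\xi+o_p(\xi).\tag{19}$$

For the lower bound, put $V_0(x)=E\min(Z,x)^2$. Since $\tau(y)\le E(Z;Z>y)$, we have $x\bar\tau(x)\le E\{Z\min(Z,x)\}\le V_0(x)+xv(x)$. By (5),
$$V(x)\le V_0(x)+2xv(x).\tag{20}$$
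For large $x$ the variance of $\min(Z,x)$ is bounded away from zero and is at least $V_0(x)-1$, so it is at least $c_1V_0(x)$. Hence
$$E\Omega\ge c_1\sum_{j\le J/2}\frac{V_0(x_j)}{2j}\ge\frac{c_1}2\int_{\sqrt\xi}^{\delta N\xi}\frac{V_0(x)}x\,dx\ge\frac{c_1}2\{\Psi(\delta N\xi)-\Psi(\sqrt\xi)-2V(N\xi)\}.$$
By concavity, (17) and (18), eventually $E\Omega\ge c_1\delta\lambda\xi/4$.

Next let $s^2=E(S_k')^2$, which is bounded away from zero. Since $Z_j'\ge-1$, Taylor's theorem gives $E\exp(-Z_j'/s)\le1+c_2E(Z_j')^2/s^2$. Thus $E\exp(-S_k'/s)\le\exp(c_2)$, and $E(S_k')_-^4\le c_3s^4$. Either $E(S_k')_+^2\ge s^2/2$, or else $E(S_k')_-^2\ge s^2/2$. In the second case Hölder's inequality gives $E(S_k')_+=E(S_k')_-\ge c_4s$. In both cases $E(S_k')_+^2\ge c_5s^2$, so $E\Omega_+\ge c_5E\Omega$.

Finally, $\Omega$ is the squared norm of the sum of the independent centered vectors $Z_j'\,(k^{-1}1(k\ge j))_{k\le J}$. Each has squared norm at most $2x_j^2/j=2\xi$. Expanding the fourth power gives
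$$E\Omega_+^2\le E\Omega^2\le3(E\Omega)^2+2\xi E\Omega.$$
By the Paley–Zygmund inequality, $P(\Omega_+\ge c_6\delta\lambda\xi)$ is bounded away from zero. This contradicts (19) once $\delta<c_6\lambda/48$.

If $Z$ is constant, then $e_i=\pm1$ and $V\le1$. Use cells of size two, so that $\zeta_j$ equals 0 or 2 with equal probability, and replace $Z_j$ by $\zeta_j$ throughout this step. For $x\ge2$, both $E(\zeta_j-x)_+\le v(x)$ and (20) hold trivially, so the same argument applies.

**Proof of Corollary 1.** Part 1 holds because $\Psi(x)=o(x)$ under (3).

For part 2, let $q=1/(1+\beta)$. By concavity, (4) is equivalent to $\Psi(x)=o(x^q)$. This implies $\tau(x)=o(x^{q-1})$, since $x\tau(x)\le\Psi(x)$, and the converse follows by integrating (2). The condition on $\tau$ is equivalent to $P(|e|>x)=o(x^{2q-4})$, and $4-2q=p$.

For parts 3 and 4, the bounds $yP(Z>y)\le\tau(y)\le E(Z;Z>y)$ give
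$$\lim_{x\to\infty}\frac{\Psi(x)}{\log x}=\int_0^\infty\tau(y)\,dy\in\big[\tfrac12Ee^4,\ Ee^4\big].$$
This proves part 4 and the sufficiency in part 3. If (3) fails, no sequence is safe. If (3) holds and $Ee^4=\infty$, then $g(\xi)=\inf_{x\ge\xi}\Psi(x)/\log x\to\infty$. The grid $N=\lceil\exp(\xi/g(\xi))\rceil$ then has $\log N=o(\xi)$ and $\Psi(N\xi)\ge\xi$, so it is not safe.

**Proof of Theorem 3.** The first assumption implies $\xi_n\to\infty$. Estimating the variance adds $2(\hat\sigma^2-1)k(W)$ to the criterion. For finite $N$ and $W\in\mathcal H(N)$,
$$k(W)\le N\sum_mw_m^2k_m\le NR_n(W).$$
For every $W$, also $k(W)^2\le k_M\operatorname{tr}(P(W)^2)\le(k_M/\xi_n)R_n(W)^2$. Thus $k(W)\le\bar NR_n(W)$. In view of (13), it suffices to prove that $\bar N(\hat\sigma^2-1)\to_p0$.

With $b=(I-P)\mu$ and $S=e'(I-P)e-(n-r)$,
$$(n-r)(\hat\sigma^2-1)=\|b\|^2+2e'b+S.$$
We have $\bar N^2\xi_n\le\max_m\rho_m=O(n)$ and $e'b=O_p(1+\|b\|^2)$, so the first two terms are $o_p(n/\bar N)$. For the third, fix $0<\delta\le1$. Apply Lemma 3 to the single projection $I-P$, with $\mu=0$, $\eta=\delta/\bar N$ and $x=\bar N\xi_n$. Outside an event of probability at most $CV(\bar N\xi_n)/(\delta^2\xi_n)\to0$,
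$$\bar N|S|\le\delta(n+\bar N^2\xi_n).$$
As $\delta$ is arbitrary, $\bar NS/n\to_p0$, which completes the proof.
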